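# CYCLING AND SHARP MEMORY BOUNDS FOR A REGULARIZED METHOD OF OPTIMIZATION WITH RESPECT TO DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ermoliev, Gaivoronski and Nedeva state without proof that a regularized method for problems with $l$ moment constraints converges while storing only $l+1$ points. We study this method with a fixed regularization weight, exact inner maximization and strictly feasible constraints. For every $l\ge3$ it can cycle, on an open set of problems, if the $l+1$ stored points include those of positive weight. If the points used in the last $M$ iterations are stored, the worst limiting error over all dimensions is of exact order $M^{-1/2}$ for large $M$. Storing instead $l+1$ points that carry an averaged distribution restores convergence of the best dual value, with accuracy $\delta$ after $O(\delta^{-3})$ iterations. In high dimension, and from suitable initial points, no rule that keeps the points of positive weight improves on this order, even if it keeps every point.

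## 1. INTRODUCTION

When only some moments of a random parameter are known, a worst-case expectation is found by maximizing

$$\int_Y q^0(y)\,\mathrm dH(y)\tag{1}$$

over distributions $H$ on $Y$, subject to

$$\int_Y q^k(y)\,\mathrm dH(y)\le0,\quad k=\overline{1,l}.\tag{2}$$

We assume throughout that $Y$ is compact, that $q^0$ and $q=(q^1,\dots,q^l)$ are continuous, and that some distribution satisfies (2) strictly. Set

$$f_y(u)=q^0(y)-\langle u,q(y)\rangle,\qquad \psi(u)=\max_{y\in Y}f_y(u).$$

We call $f_y$ the *cut* of the point $y$. The function $\psi$ has bounded level sets on $U^+=R^l_+$, and its minimum $\psi^*$ on $U^+$ is the optimal value of (1)–(2); see [1].

Section 4 of [1] ends with a method, attributed there to [2], which stores $l+1$ points and minimizes the maximum of their cuts plus a fixed multiple of $\|u-u^s\|^2$. Its convergence is asserted, but no proof is given and the choice of points is not specified. The natural choice, by analogy with the basic points of generalized linear programming, is to keep the points of positive weight. The method has no descent test: the center of the quadratic term moves at every iteration.

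If all points are stored, this is the proximal cutting-plane method described in [3]. The standard analysis of model-based methods [4] uses only the newest cut and, for a fixed weight, leaves an error that does not vanish. The related methods of [5] require a smooth objective. For bundle methods *with* a descent test, the bound $O(\delta^{-3})$ is known [6,7], and a different test gives $O(\delta^{-2})$ [8]. The recent analyses [9,10] also use a test before moving the center. We know of no earlier determination of the memory or the number of iterations needed without a test in the nonsmooth case.

Section 2 describes the method, and Section 3 shows that it can cycle. Section 4 finds, within a factor of 8, the dimension-free accuracy obtainable by remembering $M$ iterations. Section 5 gives a choice of $l+1$ points for which the best dual value converges. Section 6 proves a matching lower bound for all rules that keep the points of positive weight.

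## 2. THE METHOD AND ITS DUALITY RELATIONS

**Description of Algorithm 1**

Fix $t>0$, a point $u^0\in U^+$ and a finite set $B_0\subseteq Y$. At iteration $s=0,1,\dots$, find $y^s$ with $f_{y^s}(u^s)=\psi(u^s)$ and put

$$\psi^s(u)=\max_{y\in B_s\cup\{y^s\}}f_y(u),\qquad 
u^{s+1}=\arg\min_{u\in U^+}\Big[\psi^s(u)+\frac1{2t}\|u-u^s\|^2\Big].\tag{3}$$

Then select $B_{s+1}\subseteq B_s\cup\{y^s\}$.

Write $f_H=\int f_y\,\mathrm dH(y)$. A point $u^{s+1}$ solves (3) if and only if there is a distribution $H^s$ on $B_s\cup\{y^s\}$ with two properties: it is concentrated on cuts equal to $\psi^s$ at $u^{s+1}$, and $u^{s+1}$ minimizes $f_{H^s}(u)+\|u-u^s\|^2/2t$ over $U^+$. In the interior of $U^+$ the second property means

$$u^s-u^{s+1}=t\,\nabla f_{H^s}.\tag{4}$$

In that case $H^s$ is unique if the gradients of the active cuts are affinely independent. By the Carathéodory theorem, $H^s$ can always be chosen with at most $l+1$ atoms.

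A selection rule *keeps supports* if $\operatorname{supp}H^s\subseteq B_{s+1}$ for all $s$. The *window rule of length $M$* is

$$B_{s+1}=\bigcup_{\max(0,s-M+1)\le j\le s}\operatorname{supp}H^j.$$

A finite or infinite run is *of class $(L,D)$*, where $L,D>0$, if $\|q(y)\|\le L$ on $Y$ and its iterates, together with some minimizer $u^*$ of $\psi$, form a set of diameter at most $D$.

Let $v_s$ be the optimal value in (3), and let $d_s=\|u^{s+1}-u^s\|$. Strong convexity gives

$$f_{H^s}(u)\ge v_s+\frac{\|u-u^{s+1}\|^2-\|u-u^s\|^2}{2t},\qquad u\in U^+.\tag{5}$$

Since $f_{y^s}\le\psi^s\le\psi$, we also have

$$\psi(u^s)\ge v_s\ge\psi(u^s)-Ld_s+\frac{d_s^2}{2t}\ge\psi(u^s)-\frac{tL^2}2.\tag{6}$$

These standard inequalities imply

$$\|u^{s+1}-u^*\|^2\le\|u^s-u^*\|^2-2t[\psi(u^s)-\psi^*]+t^2L^2.$$

Thus the squared distance can increase only from a bounded level set of $\psi$, and then by at most $t^2L^2$. Every run is therefore of class $(L,D)$ for some $D$ independent of the selection rule.

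**Remark 1.** Our examples are finite families of affine functions of an unconstrained variable $x\in R^l$. Put $u=x+c$, where $c$ has large positive coordinates. The family then defines a problem (1)–(2) with finite $Y$, and all points of interest lie in the interior of $U^+$. If necessary, we secure strict feasibility by adding a cut with a small positive gradient and a very low constant term. This affects neither the run considered nor the minimum.

Examples can also be rescaled. If the cuts $f_y(x)$ produce iterates $x^s$ with parameter $t_0$, then for $\alpha,\kappa>0$ the cuts

$$\alpha\kappa f_y(x/\alpha)\quad\text{produce}\quad\alpha x^s\quad\text{with parameter}\quad t=\alpha t_0/\kappa.\tag{7}$$

The distributions $H^s$ are unchanged.

## 3. CYCLING

**Theorem 1.** *Let $l\ge3$, $M\ge1$ and $t>0$. Then there exist a problem (1)–(2) with finite $Y$, a point $u^0$ and a set $B_0$ of $l+1$ points with the following properties:*

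1. *Under every rule that keeps supports and stores at most $l+1$ points, the sequence $u^s$ is periodic and contains no minimizer of $\psi$.*
2. *The same holds under the window rule of length $M$.*
3. *Both statements remain true, from $u^1$ onward, after all sufficiently small perturbations of $u^0$ and of the values $q^k(y)$, $k=\overline{0,l}$.*

**Proof**

1. By (7) we may assume that $t>18$. First take $l=3$. Let

$$S(x_1,x_2,x_3)=(-x_3,x_1,x_2),\qquad e=(1,0,0),\qquad g_j=S^j(1,-1,0).$$

The map $S$ is orthogonal and $S^3=-I$, so we read $j$ modulo 6. In particular, $g_4=(0,-1,1)$ and $g_5=(-1,0,-1)$. Put $z_i=15-2i/M$ and $\sigma_i=12M\,3^{M-i}$. The cuts are the zero function and

$$f_j(x)=8+\langle g_j,x\rangle,\qquad c_{j,i}(x)=\sigma_i(\langle S^je,x\rangle-z_i),\quad i=\overline{1,M}.$$

Since $f_0+f_3=16$ and $\psi(0)=8$, we have $\psi^*=8$. The origin is interior to the convex hull of the gradients, so (2) is strictly feasible.

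On the segment $P(z)=(z,16-z,8-z)$, $13\le z\le15$, we have

$$(f_0,\dots,f_5)=(2z-8,\ 16,\ 16,\ 24-2z,\ 0,\ 0),\qquad c_{j,i}<0\ \text{ for }j\ne0.\tag{8}$$

Moreover,

$$c_{0,k}(P(z_{i-1}))=24\cdot3^{M-k}(k-i+1).$$

This has its unique maximum over $k$ at $k=i$, where it is at least 24. By (8), $c_{0,i}$ is the unique largest cut at $P(z_{i-1})$. At $P(z_M)=P(13)$ the unique largest cut is $f_0$, with value 18.

2. Suppose that the algorithm is in the following state: the iterate is $P(15)$, the cuts $0,f_4,f_5$ are stored, and every other stored cut is $f_3$ or some $c_{j,i}$ with $j\ne0$. We start in this state, with $B_0=\{0,f_3,f_4,f_5\}$.

We claim that the next $M$ iterates are $P(z_1),\dots,P(z_M)$. At $P(z_{i-1})$ the cut $c_{0,i}$ is added. At $P(z_i)$ the four cuts $0,f_4,f_5,c_{0,i}$ vanish and all other available cuts are negative. Furthermore,

$$P(z_{i-1})-P(z_i)=\frac2M(1,-1,-1)=\frac6{M\sigma_i}\nabla c_{0,i}+\frac4Mg_5+\frac2Mg_4.$$

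The coefficients are positive and their sum is less than $t$. Hence (4) holds, the zero cut receiving the remaining weight. The four gradients are affinely independent, so these four cuts are exactly the support. This proves the claim.

Under either rule in the theorem, the only cuts stored after these $M$ steps are $0,f_4,f_5$ and some of the $c_{0,i}$.

3. At $P(13)$ the cut $f_0$ is added. By (8) and symmetry, the cuts $0,f_5,f_0$ vanish at $SP(15)=(7,15,1)$, while $f_4$ and all $c_{0,i}$ are negative there. Also

$$P(13)-SP(15)=(6,-12,-6)=12g_0+6g_5.$$

Since $t>18$, relation (4) shows that the next iterate is $SP(15)$, with support $\{0,f_5,f_0\}$. The algorithm is now in the image under $S$ of the state described in part 2. The iterates therefore have period $6(M+1)$, and $\psi\ge18>\psi^*$ at each of them.

4. For $l>3$, append a variable $x'\in R^{l-3}$. Replace the zero cut by $l-2$ linear functions of $x'$ whose gradients are the vertices of a simplex with barycenter 0. The same run takes place in the subspace $x'=0$, the new cuts sharing the weight of the zero cut equally. The supports in part 2 now have exactly $l+1$ points, with affinely independent gradients. This proves statements 1 and 2.

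5. Each step in part 2 ends at the unique point where $l+1$ given cuts agree. This point depends only on those cuts, and does so continuously. The endpoint in part 3, and all the weights, depend continuously on the data and on the preceding iterate. The argument uses finitely many inequalities, and all of them are strict. Statement 3 follows. ∎

**Remark 2.** In [1] the center $u^s$ is also described as a minimizer of the maximum of the stored cuts. The unperturbed example meets this description too: that maximum is nonnegative everywhere and vanishes at the current iterate. The example also satisfies the assumption of [1] that the vectors $(q^0(y),q(y))$ have a convex hull with nonempty interior.

**Remark 3.** Parts 1–4 remain valid for any sequence of parameters $t_s>18$. By (7), no prescribed sequence with $\inf t_s>0$ prevents cycling. In particular, it does not help to let the regularization weight tend to zero. We make no claim for $l\le2$.

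## 4. ALGORITHMS WITH A FINITE WINDOW

By Theorem 1, no finite window guarantees convergence, even for three constraints. A longer window does, however, guarantee a smaller error. Set

$$E(M)=\min\Big\{\frac{tL^2}2,\ \frac{LD}{\sqrt M}\Big\}.$$

**Theorem 2.** *Assume that Algorithm 1 uses the window rule of length $M$. Then:*

1. *Every infinite run of class $(L,D)$ satisfies*
$$\limsup_{N\to\infty}\frac1N\sum_{s<N}[\psi(u^s)-\psi^*]\le E(M).$$
2. *For all $t,L,D>0$ there is a problem with $l=M+5$, and a periodic run of class $(L,D)$, such that $\psi(u^s)-\psi^*\ge E(M)/8$ for all $s$.*

**Proof**

1. Summing (5) at $u=u^*$ gives

$$\sum_{s<N}(v_s-\psi^*)\le D^2/2t.\tag{9}$$

Together with (6), this proves the bound $tL^2/2$.

For $s\ge M$ we have $\psi^s\ge f_{H^j}$, $j=\overline{s-M,s-1}$. Average the corresponding inequalities (5) at $u=u^{s+1}$. The squared distances telescope, and we obtain

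$$v_s-\frac{d_s^2}{2t}=\psi^s(u^{s+1})\ge\frac1M\sum_{j=s-M}^{s-1}v_j-\frac{D^2}{2tM}.$$

Now sum over $s=\overline{M,N-1}$. All but at most $2M$ of the numbers $v_j$ cancel, and they are bounded by (6). Hence

$$\limsup_{N\to\infty}\frac1N\sum_{s<N}d_s^2\le\frac{D^2}M.$$

Since $\psi(u^s)\le v_s+Ld_s$, the bound $LD/\sqrt M$ follows from (9) and the Cauchy–Schwarz inequality.

2. Let $e_0,\dots,e_{l-1}$ be the coordinate vectors, extended to all integers by $e_{j+l}=-e_j$. Put

$$g_j=5e_j-2e_{j+1}+e_{j+2},\qquad a_j=5g_j+2g_{j-1},\qquad x^s=\frac12\sum_{j=s}^{s+l-1}a_j.$$

Then $x^s-x^{s+1}=a_s$. Since $a_j=10e_{j-1}+21e_j-8e_{j+1}+5e_{j+2}$, we have $\|x^s\|\le22\sqrt l$.

The numbers $G_k=\langle g_0,g_k\rangle=G_{-k}$ are

$$G_0=30,\quad G_1=-12,\quad G_2=5,\quad G_k=0\ \text{ for }3\le k\le l-3.$$

By symmetry we may write $\langle g_j,x^s\rangle=h_{s-j}$, where $h_{k+l}=-h_k$ and $h_k-h_{k+1}=5G_k+2G_{k-1}$. For $k=\overline{-2,3}$ these differences are $25,-50,126,0,1,10$, and they vanish for $4\le k\le l-3$. Their sum is $112=h_{-2}-h_{l-2}=2h_{-2}$. Therefore

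$$(h_{-2},\dots,h_3)=(56,\ 31,\ 81,\ -45,\ -45,\ -46),\qquad h_k=-56\ \text{ for }4\le k\le l-2.\tag{10}$$

Take as cuts the constant $-45$ and the $2l$ functions $f_j(x)=\langle g_j,x\rangle$. Then $\psi^*=\psi(0)=0$. By (10), the unique largest cut at $x^s$ is $f_s$, with value 81.

Start at $x^0$ with the constant cut and $f_{-1}$ stored, and use any parameter $t_0\ge8$. We show by induction that iteration $s$ produces $x^{s+1}$, with support consisting of $f_s$, $f_{s-1}$ and the constant. These three cuts are available, and all available nonconstant cuts have indices $s-M-1\le j\le s$. Thus $1\le s+1-j\le l-2$. By (10), the three cuts equal $-45$ at $x^{s+1}$ and the others are smaller. Relation (4) holds with the unique weights $5/t_0$, $2/t_0$ and $1-7/t_0$, which completes the induction.

Finally, apply (7) with

$$\kappa=L/\sqrt{30},\qquad\alpha=\min\{\kappa t/8,\ D/(44\sqrt l)\},\qquad t_0=\kappa t/\alpha\ge8.$$

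The resulting run is of class $(L,D)$. Since $l\le6M$, its error is

$$81\alpha\kappa\ge\min\Big\{\frac{81\,tL^2}{240},\ \frac{81\,LD}{44\sqrt{180M}}\Big\}\ge\frac{E(M)}8.\qquad∎$$

## 5. AVERAGING PROCEDURE

The first part of the last proof uses the past distributions only through their average. This suggests storing an average, which can be carried on $l+1$ points. Aggregation of cuts goes back to Kiwiel [11]. Averaging of cuts with prescribed weights, at a fixed center, is used in [12], and averaging is a standard way of recovering primal solutions [13]. Here the average takes the place of the descent test.

**Description of Algorithm 2**

Choose numbers $\theta_s$ such that

$$\theta_0=1,\qquad0\le\theta_s^{-1}-\theta_{s-1}^{-1}\le1.$$

Proceed as in Algorithm 1. After solving (3), form the distribution $(1-\theta_s)\bar H^{s-1}+\theta_sH^s$, which is $H^0$ when $s=0$. Among distributions on its support with the same vector $\int q\,\mathrm dH$, maximize $\int q^0\,\mathrm dH$. This is a linear program with $l+1$ equality constraints, so it has a solution $\bar H^s$ with at most $l+1$ atoms. Select any $B_{s+1}$ such that

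$$\operatorname{supp}\bar H^s\subseteq B_{s+1}\subseteq B_s\cup\{y^s\}.$$

The smallest choice stores at most $l+1$ points. The largest choice is Algorithm 1 with all points stored, whose iterates do not depend on the $\theta_s$.

**Theorem 3.** *Assume that $u^0,\dots,u^{N+1}$ is a run of Algorithm 2 of class $(L,D)$. For an integer $0\le a<N$ set*

$$\Delta=\max\Big\{3LD\sqrt{\theta_a},\ \frac{16tL^2}{\sum_{s=a+1}^N\theta_s}\Big\}+\frac{\theta_ND^2}{2t}.$$

*Then:*

1. $\min_{s\le N}\psi(u^s)-\psi^*\le\Delta$.
2. *The distribution $\bar H^N$ satisfies*
$$\Big\|\Big(\int q\,\mathrm d\bar H^N\Big)_+\Big\|\le\frac{\theta_ND}t,\qquad\int q^0\,\mathrm d\bar H^N\ge\psi^*-\Delta-\frac{\theta_ND\|u^*\|}t.$$

**Proof**

1. For fixed $s$ let $\omega_j=\theta_j\prod_{i=j+1}^s(1-\theta_i)$, $j=\overline{0,s}$. These weights sum to one. They are nondecreasing because $\theta_{j-1}(1-\theta_j)\le\theta_j$, and $\omega_s=\theta_s$. Hence the numbers $\pi_j=(\omega_j-\omega_{j-1})/\theta_s$, with $\omega_{-1}=0$, form a probability vector.

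By construction, $f_{\bar H^s}\ge\sum_j\omega_jf_{H^j}$. Put $w_s=\sum_j\omega_jv_j$. Summation by parts in (5) yields

$$f_{\bar H^s}(u)\ge w_s+\frac{\theta_s}{2t}\Big[\|u-u^{s+1}\|^2-\sum_{j=0}^s\pi_j\|u-u^j\|^2\Big],\quad u\in U^+.\tag{11}$$

At $u^*$, and at any iterate, the right-hand side is at least $w_s-\theta_sD^2/2t$.

2. Put $z_s=\min_{j\le N}\psi(u^j)-w_s$ for $s\le N$. By (6), $z_s\le tL^2/2$. Fix $a\le s<N$, and write $d=d_{s+1}$ and $\xi=v_{s+1}-w_s$. Then $z_{s+1}=z_s-\theta_{s+1}\xi$, and

$$\xi\ge\frac{d^2-\theta_sD^2}{2t},\qquad\xi\ge z_s-Ld.\tag{12}$$

The first inequality follows from $\psi^{s+1}\ge f_{\bar H^s}$ and (11) at $u^{s+2}$. The second follows from (6).

Let $\rho=3LD\sqrt{\theta_a}$, and suppose first that $z_s<\rho$. If $d^2\ge\theta_sD^2$, then $\xi\ge0$. Otherwise $Ld<\rho$, and $z_{s+1}\le(1-\theta_{s+1})z_s+\theta_{s+1}Ld$. In both cases $z_{s+1}<\rho$.

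Suppose now that $z_s\ge\rho$. If $Ld\le z_s/2$, then $\xi\ge z_s/2\ge z_s^2/(tL^2)$. Otherwise the first inequality in (12) gives

$$\xi\ge\frac{z_s^2}{2tL^2}\Big(\frac14-\frac19\Big)\ge\frac{z_s^2}{16tL^2}.$$

It follows that either $z_N<\rho$, or all of $z_a,\dots,z_N$ are at least $\rho$ and

$$\frac1{z_{s+1}}\ge\frac1{z_s}+\frac{\theta_{s+1}}{16tL^2},\qquad s=\overline{a,N-1}.$$

In either case $z_N\le\Delta-\theta_ND^2/2t$. By (11) at $u^*$ we conclude that

$$\psi^*\ge w_N-\frac{\theta_ND^2}{2t}\ge\min_{s\le N}\psi(u^s)-\Delta\ge\psi^*-\Delta.\tag{13}$$

This proves statement 1.

3. For $s=N$, the right-hand side of (11) is affine in $u$. Its gradient is

$$\gamma=\frac{\theta_N}t\Big(\sum_j\pi_ju^j-u^{N+1}\Big),\qquad\|\gamma\|\le\frac{\theta_ND}t,$$

and by (13) its value at $u^*$ is at least $\psi^*-\Delta$. Since (11) holds on the whole orthant, $\int q\,\mathrm d\bar H^N\le-\gamma$ componentwise. Taking $u=0$ in (11) gives the remaining inequality. ∎

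**Example.** Take $\theta_s=(s+1)^{-2/3}$ and $a=\lfloor N/2\rfloor$. Then $\Delta=O(N^{-1/3})$ for every fixed $t$. This version needs no knowledge of $L$ or $D$ and can be run with $l+1$ stored points.

For a prescribed accuracy $\delta\le\min\{tL^2,D^2/t\}$, take instead

$$\theta=\frac{\delta^2}{36L^2D^2},\quad\theta_s=\max\Big\{\frac1{s+1},\theta\Big\},\quad a=\Big\lceil\frac1\theta\Big\rceil,\quad N=a+\Big\lceil\frac{32tL^2}{\theta\delta}\Big\rceil.$$

Then $\Delta\le\delta/2+\delta/72<\delta$, and

$$N+1\le1200\,\frac{tL^4D^2}{\delta^3}.\tag{14}$$

In particular, (14) bounds the number of iterations of Algorithm 1 when all points are stored.

## 6. LOWER BOUND ON THE NUMBER OF ITERATIONS

We now show that (14) is sharp in all four parameters for rules that keep supports. The dimension of the example grows as $\delta$ decreases, and the initial points are part of the construction.

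**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Assume that $t,L,D>0$ and $0<\delta\le10^{-3}\min\{tL^2,D^2/t\}$. Then there exist a problem (1)–(2) with finite $Y$, initial data $u^0,B_0$ and an integer*

$$N\ge c\,\frac{tL^4D^2}{\delta^3}$$

*such that, under every rule that keeps supports:*

1. *The run $u^0,\dots,u^N$ is of class $(L,D)$.*
2. *For every $s<N$, the maximizer $y^s$ is unique and $\psi(u^s)\ge\psi^*+\delta$.*

**Proof**

1. We first construct the iterates, for $t=1$. Fix integers $K\ge6$ and $T\ge2K$. Put

$$\mu=2^{-1/K},\qquad\lambda_i=2(1-\mu)\mu^i,\quad i=\overline{0,K-1}.$$

Then $\sum_i\lambda_i=1$ and $1/K\le\lambda_0\le3/(2K)$. For $n\ge1$ let

$$r_n=(T-n)_+,\qquad\beta_n=\sum_{i=0}^{K-1}\lambda_ir_{n+i}.$$

The sequence $\beta_n$ is nonincreasing, $0\le\beta_n\le r_n$, and $\beta_1\ge T-K\ge T/2$.

We use the representation of a convex covariance by triangular ones, familiar from Pólya's criterion [14]. Work in the direct sum of $T$ copies of $\ell^2(\mathbb Z)$. For $n\in\mathbb Z$, let the $k$-th component of $x^n$ be $\sqrt{\beta_k-\beta_{k+1}}$ times the indicator of $\{n,\dots,n+k-1\}$. Then

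$$\langle x^n,x^m\rangle=\sum_k(\beta_k-\beta_{k+1})(k-|n-m|)_+=\sum_{k>|n-m|}\beta_k.$$

These products lie in $[0,T^2/2]$. Hence the points $x^n$ and the origin form a set of diameter at most $T$.

Let $a_n=x^n-x^{n+1}$ and $b_n=\langle a_0,x^n\rangle$. Then

$$\|a_n\|^2=2\beta_1\le2T,\qquad b_n=-\beta_n\ \ (n\ge1),\qquad b_n=\beta_{1-n}\ \ (n\le0).$$

2. Define the gradients by

$$g_n=\frac1{\lambda_0}\sum_{k=0}^\infty2^{-k}(a_{n-kK}-\mu a_{n-kK-1}).$$

We have $\|g_n\|\le4K\sqrt{2T}\le6K\sqrt T$. Telescoping first in $i$, using $\mu^K=1/2$, and then in $k$ gives

$$\sum_{i=0}^{K-1}\lambda_ig_{n-i}=a_n.\tag{15}$$

The vectors $g_n$ are the shifts of one nonzero sequence whose support is bounded above. They are therefore linearly independent.

Write $\langle g_j,x^n\rangle=h_{n-j}$. The sequence $h$ is bounded and satisfies

$$h_n=\frac{b_n-\mu b_{n+1}}{\lambda_0}+\frac12h_{n+K}.\tag{16}$$

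We shall prove that

$$h_n=-r_n\ \ (n\ge1),\qquad h_0\ge KT/3,\qquad h_n\le\tfrac34h_0\ \ (n\le-1).\tag{17}$$

For $n\ge1$ the first term in (16) equals $-r_n+r_{n+K}/2$. Thus $h_n+r_n=(h_{n+K}+r_{n+K})/2$, and boundedness gives the first relation.

Next, (15) implies $\beta_1=b_0=\sum_i\lambda_ih_i\le\lambda_0h_0$. This gives the second relation, and in particular $h_0\ge2T$.

For $n\le-1$ we have $b_n\le b_{n+1}\le T$. The first term in (16) is then at most $(1-\mu)T/\lambda_0=T/2\le h_0/4$. The third relation follows by downward induction on $n$.

3. Put $N=\lfloor KT/12\rfloor$, so that $N\le h_0/4$. Take as cuts the constant $N$ and

$$f_j(x)=j+\langle g_j,x\rangle,\qquad-K<j<N.$$

Restrict them to the finite-dimensional span of these $g_j$ and of $x^0,\dots,x^N$. Clearly $\psi^*=\psi(0)=N$. By (17),

$$f_j(x^n)=\min\{j,\ n-T\}\quad\text{for }j<n.\tag{18}$$

For $0\le n<N$ we also have $f_n(x^n)=n+h_0$, whereas $f_j(x^n)<N+\frac34h_0\le h_0$ for $j>n$. Hence $f_n$ is the unique largest cut at $x^n$, and

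$$\psi(x^n)-\psi^*\ge h_0-N\ge KT/4.$$

Start at $x^0$ with $f_{-K+1},\dots,f_{-1}$ stored. Suppose that iteration $n<N$ begins at $x^n$, that only cuts $f_j$ with $j<n$ are stored, and that these include $f_{n-K+1},\dots,f_{n-1}$. The cut $f_n$ is added. By (18), every available cut is at most $n+1-T$ at $x^{n+1}$, with equality for $f_{n-K+1},\dots,f_n$.

Relation (15) is now exactly (4), so the next iterate is $x^{n+1}$. By linear independence, $H^n$ is unique and gives weight $\lambda_i>0$ to $f_{n-i}$. A rule that keeps supports must retain these $K$ cuts, and the induction continues.

4. Finally, choose

$$K=\Big\lfloor\frac{tL^2}{144\delta}\Big\rfloor,\qquad T=\Big\lfloor\frac{KD^2}{4t\delta}\Big\rfloor,\qquad\alpha^2=\frac{4t\delta}{KT}.$$

The assumption on $\delta$ ensures that $K\ge6$ and $T\ge2K$. Apply Remark 1 with $t_0=1$ and $\kappa=\alpha/t$. The gradients have norm at most $6\alpha K\sqrt T/t\le L$. The diameter is at most $\alpha T\le D$, and the error is at least $\alpha^2KT/(4t)=\delta$. Moreover,

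$$N\ge\frac{KT}{24}\ge\frac{K^2D^2}{192\,t\delta}\ge\frac1{192\cdot288^2}\cdot\frac{tL^4D^2}{\delta^3}.\qquad∎$$

**Remark 4.** In the range of Theorem 4, the worst-case number of iterations with all points stored is therefore of exact order $tL^4D^2/\delta^3$. Algorithm 2 achieves this upper bound with only $l+1$ stored points. Theorem 4 concerns the values at the iterates themselves. It does not exclude a better order for other outputs, or for rules that discard points of positive weight.

## REFERENCES

1. Yu. Ermoliev, A. Gaivoronski and C. Nedeva, "Stochastic optimization problems with incomplete information on distribution functions", WP-83-113, International Institute for Applied Systems Analysis, Laxenburg (1983).
2. V.F. Demianov, *Nondifferentiable Optimization*, Nauka, Moscow (1982). Cited after [1]; our statements concern only the description given in [1].
3. D.P. Bertsekas, *Convex Optimization Algorithms*, Athena Scientific (2015).
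4. H. Asi and J.C. Duchi, "Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity", *SIAM J. Optim.* 29 (2019).
5. Yu. Nesterov and M.I. Florea, "Gradient methods with memory", *Optim. Methods Softw.* 37 (2022).
6. K.C. Kiwiel, "Efficiency of proximal bundle methods", *J. Optim. Theory Appl.* 104 (2000).
7. M. Díaz and B. Grimmer, "Optimal convergence rates for the proximal bundle method", arXiv:2105.07874.
8. J. Liang and R.D.C. Monteiro, "A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes", arXiv:2003.11457.
9. F.-Y. Liao and Y. Zheng, "Revisiting proximal bundle methods: improved rates under Hölder smoothness", arXiv:2609.15806.
10. Z. Lin and Z. Zhang, "Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration", arXiv:2609.11480.
11. K.C. Kiwiel, "An aggregate subgradient method for nonsmooth convex minimization", *Math. Programming* 27 (1983).
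12. J. Liang and R.D.C. Monteiro, "A unified analysis of a class of proximal bundle methods for solving hybrid convex composite optimization problems", arXiv:2110.01084.
13. A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods", *SIAM J. Optim.* 19 (2009).
14. G. Pólya, "Remarks on characteristic functions", *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability* (1949).
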